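# The price of avoiding negative probabilities in tensor-train approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank approximations of high-dimensional probability distributions often contain negative entries. One can tolerate them, as the shifted Kullback-Leibler (sKL) divergence does, or look for an approximation without them. We determine the worst-case cost of the second option up to a factor of order $\sqrt{\log d}$ in the exponent. Consider distributions of $d$ binary variables within 1-norm distance $d^{-K}$ of a tensor train of rank $r$. For every fixed $K$, and for $r$ between a large constant and a small power of $d$, we construct such a distribution whose KL divergence from every probability tensor of rank at most $\exp(c\sqrt r\log d)$ is at least $d^{0.99}$. Here $c>0$ depends only on $K$. The bound allows signed cores, any order of the variables and any binary tree format. Conversely, if $K$ exceeds an absolute constant and $r\le d$, a probability tensor of rank $\exp(O(\sqrt r\log^{3/2}d))$ with KL divergence at most $1/d$ always exists.

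## I. Introduction

### A. Motivation

A distribution of $d$ binary variables has $2^d$ entries, so computations with it require compression. A common choice is the tensor-train (TT) format [1], which stores $O(dr^2)$ numbers at rank $r$. It is used, for example, for Mutual Hazard Networks in cancer research [2,3]. Standard TT algorithms do not preserve signs, and a negative entry can leave the KL divergence undefined.

Pfahler et al. [3] distinguish two remedies. One can change the approximation so that it has no negative entries, or one can adapt the objective function to them. Their sKL divergence is a remedy of the second kind. Their argument against the first kind is practical: the known nonnegative decompositions are slow. This leaves open whether a better format or algorithm could remove the problem altogether. Such a method would be valuable, and Ajgl and Straka have asked for a nonnegative rounding procedure for tensor trains [4].

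We therefore study the following question. Suppose that a distribution has a very accurate signed approximation of rank $r$. Which rank is needed for an approximation without negative entries?

We show that in the worst case the answer is $\exp(\sqrt r)$, up to logarithmic factors in the exponent. This holds when the signed error is a sufficiently high fixed power of $1/d$, and $r$ lies between a large constant and a small power of $d$. The lower bound uses only that the *entries* of the approximation are nonnegative, so it does not depend on how nonnegativity is enforced. The upper bound is attained by a squared tensor train mixed with the uniform distribution.

### B. Related work

Existing methods enforce nonnegativity through nonnegative cores [5,6], by squaring a tensor train [7,8], by adding a rank-one shift [9], or by alternating projections [10]. Our lower bound applies to the output of each of them.

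Earlier rank separations constrain the *factors* of a decomposition. Nonnegative or positive semidefinite factors can require a much larger rank than real ones [7,11], and some separations survive approximation [12]. In these results the target itself is nonnegative and of low rank, so entrywise nonnegativity is free. Chattopadhyay, Mande and Sherif separate approximate rank exponentially from approximate nonnegative rank in the maximum norm [13]. In that norm, adding a constant removes all negative entries, raises the rank by at most one and at most doubles the error. We know of no earlier superpolynomial separation caused by the signs of the entries alone.

On the side of upper bounds, Barvinok approximates the entrywise square root of a nonnegative matrix by a polynomial [14]. This gives polynomial rank at a fixed error in the maximum norm. De las Cuevas, Klingler and Netzer bound approximate ranks in terms of a gauge function, and their 1-norm bounds depend on the ambient dimension [15]. Our upper bound depends only on $r$, $d$ and the accuracy. It requires the target to be only approximately of low rank.

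Our proofs use several known ideas. The lower bound is a variant of the generalized discrepancy method of Klauck and Razborov, see [16]. The scale $\sqrt r$ in the upper bound goes back to Lovett's bound for the log-rank problem [17], Rothvoß's proof of it [18], and the reweighting theorem of Barak, Kothari and Steurer [19]. These works find one large structured submatrix, and in [19] the exponent is polynomial in the inverse accuracy. We need to approximate an entire matrix, with an exponent that is polylogarithmic in the inverse accuracy. Our use of infinitesimal random reweightings and third moments is inspired by Eldan's stochastic localization [20].

Section II states the two bounds and explains the ideas behind them. Section III applies them to the sKL divergence, to nonnegative rounding and to matrix product operators. Section IV lists open questions. Appendix A contains the proofs.

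## II. Theory

### A. Setting

A tensor is a function $\mathbf w:\{0,1\}^d\to\mathbb R$. It is a *probability tensor* if its entries are nonnegative and sum to one. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ are entrywise, logarithms are natural, and $z^\pm=\max(\pm z,0)$. For probability tensors,
$$D_{\rm KL}(\mathbf q\|\mathbf w)=\sum_x q_x\log\frac{q_x}{w_x}.$$

A *cut* is a partition of the variables into two sets. It turns a tensor into a matrix, called its unfolding. The *TT rank* is the largest rank of the unfoldings for the cuts $\{1,\dots,j\},\{j+1,\dots,d\}$.

More generally, a *tree format* is a tree of maximum degree three whose leaves are the variables. Each edge defines a cut, and the rank in this format is the largest rank over these cuts. This includes tensor trains in any variable order and the hierarchical Tucker format.

### B. Lower bound

**Theorem 1.** *For every $K\ge1$ and $\delta\in(0,1)$ there is a $c\in(0,1)$ with the following property. For all integers $r,d$ with $1/c\le r\le d^c$, there are a probability tensor $\mathbf q$ and a real tensor $\tilde{\mathbf q}$ on $\{0,1\}^d$ such that:*

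1. *The tensor $\tilde{\mathbf q}$ has TT rank at most $r$, its entries sum to one, and*
$$\|\mathbf q-\tilde{\mathbf q}\|_1\le d^{-K},\qquad \|\mathbf q-\tilde{\mathbf q}\|_2\le d^{-K}\|\mathbf q\|_2 .$$
2. *If $\mathbf w\ge0$ has rank at most $d^{c\sqrt r}$ in some tree format, then*
$$\sum_x\sqrt{q_xw_x}\le e^{-d^{1-\delta}}\,\|\mathbf w\|_1^{1/2}.$$
*If $\mathbf w$ is also a probability tensor, then $D_{\rm KL}(\mathbf q\|\mathbf w)\ge d^{1-\delta}$.*
3. *If $\mathbf w\ge0$ has TT rank at most $d^{c\sqrt r}$ in the given variable order, then*
$$\sum_xq_xw_x\le e^{-d^{1-\delta}}\,\|\mathbf q\|_2\|\mathbf w\|_2 .$$

For comparison, the uniform distribution has rank one and achieves a KL divergence of at most $d\log2$. The theorem already gives arbitrarily high powers of $d$ for constant $r$. For $r$ a power of $d$, it gives a stretched exponential in $d$.

The distribution $\mathbf q$ is a product of independent blocks. In each block, a uniformly random vector $z$ is followed by an event whose probability is proportional to $(|s(z)|^2-\text{const})^+$, where $s$ is a short list of quadratic forms. Omitting the positive part gives a tensor of low rank that is very rarely negative. However, its negative entries are scattered so irregularly that a low-rank correction cannot locate them. Any such correction must also change many other entries, and these errors accumulate over the blocks.

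### C. Upper bound

**Theorem 2.** *There are absolute constants $K_0$ and $C$ with the following property. Let $r,d\ge1$ and $0<\eta\le1/2$. Let $\mathbf q$ be a probability tensor on $\{0,1\}^d$, and suppose that a real tensor $\tilde{\mathbf q}$ of TT rank at most $r$ satisfies*
$$\|\mathbf q-\tilde{\mathbf q}\|_1\le\Big(\frac{\eta}{rd}\Big)^{K_0}.$$
*Then there is a probability tensor $\mathbf w$ with $D_{\rm KL}(\mathbf q\|\mathbf w)\le\eta$ and TT rank at most*
$$\exp\Big(C\sqrt r\,\log^{3/2}\frac{rd}{\eta}\Big).$$
*It is a mixture of the uniform distribution and the entrywise square of a tensor train.*

The proof approximates $\sqrt{\mathbf q}$, which requires resolving the small entries of $\tilde{\mathbf q}$. An exponential reweighting can focus on these entries, but it amplifies the rare negative entries even more. We control this effect by choosing an extremal reweighting. Its optimality bounds the third moment of the entries, and this bound prevents rare negative values from stopping the reweighting early.

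To combine the theorems, consider all probability tensors within 1-norm distance $d^{-K}$ of a tensor of TT rank at most $r$. Let $R_K(r,d)$ be the smallest TT rank at which each of them can be approximated by a probability tensor with KL divergence at most $1/d$. Theorem 1 with $\delta=1/2$ and Theorem 2 with $\eta=1/d$ give the following.

**Corollary 1.** *For every $K\ge3K_0$ there are $c,C'>0$ such that, whenever $1/c\le r\le d^c$,*
$$c\sqrt r\,\log d\;\le\;\log R_K(r,d)\;\le\;C'\sqrt r\,\log^{3/2}d .$$

## III. Application

### A. The sKL divergence

For a shift tensor $\boldsymbol\varepsilon\ge0$, the sKL divergence of [3] is
$$D_{\rm sKL}(\mathbf p\|\tilde{\mathbf q})=\sum_x(p_x+\varepsilon_x)\log\frac{p_x+\varepsilon_x}{\tilde q_x+\varepsilon_x}.$$
The dynamic choice of shifts in [3] sets $\varepsilon_x=0$ whenever $p_x=0$ or $\tilde q_x>0$. For the distributions of Theorem 1, working with the signed tensor succeeds at rank $r$. The shift, however, cannot be absorbed into the tensor train.

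**Corollary 2.** *Let $\mathbf q,\tilde{\mathbf q}$ be as in Theorem 1, and put $\Delta=d^{-K}$.*

1. *The shift $\varepsilon_x=\tilde q_x^-+2^{-d}\Delta$ has total mass at most $2\Delta$ and gives*
$$D_{\rm sKL}(\mathbf q\|\tilde{\mathbf q})\le\Delta\big(1+\log(3\cdot2^d/\Delta)\big).$$
2. *Let $\mathbf p$ be the empirical distribution of $M$ samples from $\mathbf q$. With probability at least $1-M\sqrt\Delta$, the dynamic choice gives*
$$|D_{\rm sKL}(\mathbf p\|\tilde{\mathbf q})-D_{\rm KL}(\mathbf p\|\mathbf q)|\le2\sqrt\Delta.$$
3. *Every $\boldsymbol\varepsilon\ge0$ of TT rank at most $d^{c\sqrt r}-r$ with $\tilde{\mathbf q}+\boldsymbol\varepsilon\ge0$ has total mass at least $\frac14e^{2d^{1-\delta}}-1$.*

### B. Nonnegative rounding

The negative entries of $\tilde{\mathbf q}$ in Theorem 1 have total mass at most $d^{-K}$. Yet by part 3, every nonnegative $\mathbf w$ of TT rank at most $d^{c\sqrt r}$ satisfies
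$$\|\mathbf q-\mathbf w\|_2^2\ge\big(1-e^{-2d^{1-\delta}}\big)\|\mathbf q\|_2^2 .$$
In the Euclidean norm used by TT algorithms, such a tensor is hardly better than zero. Hence no nonnegative rounding procedure can guarantee both relative error $1/2$ and a rank polynomial in $r$ and $d$ on all such inputs.

Born machines and locally purified states of bond dimension $D$ define nonnegative tensors of TT rank at most $D^2$ [7]. They are subject to the same obstruction.

### C. Matrix product operators

The $d$-qubit state $\operatorname{diag}(\mathbf q)$ is within $d^{-K}$, in trace norm, of a matrix product operator of bond dimension $r$. The diagonal of a positive semidefinite matrix product operator is a nonnegative tensor train of no larger rank, and taking diagonals does not increase the trace distance. By part 2 of Theorem 1, every density operator of bond dimension at most $d^{c\sqrt r}$ has trace distance at least $1-e^{-d^{1-\delta}}$ from $\operatorname{diag}(\mathbf q)$. This holds whether or not the operator has a small local purification.

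## IV. Summary and Outlook

For distributions with a signed TT approximation of rank $r$ and sufficiently small inverse-polynomial error, avoiding negative entries can cost a rank exponential in $\sqrt r$. Up to logarithmic factors in the exponent, it never costs more. Methods that tolerate negative entries can therefore handle distributions that no nonnegative tensor train of polynomial rank approximates.

Several questions remain. The exponents in Corollary 1 differ by a factor of order $\sqrt{\log d}$. Theorem 2 is an existence statement and does not provide an algorithm. Our constants are far from optimized, so the results are asymptotic. Finally, the hard distributions were constructed for the proof, and we do not know whether Mutual Hazard Networks show the same separation.

## Appendix A: Proofs

Notation is local to each subsection. Functions of matrices and tensors, and their products, are taken entrywise, except for the coefficient matrices $J,G,H,\Sigma$.

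### 1. Two elementary lemmas

**Lemma 1.** *Every real matrix $M$ of rank at most $r$ can be written as*
$$M(x,y)=u(x)v(y)\langle a(x),b(y)\rangle,$$
*where $u,v$ are probability vectors and $a(x),b(y)\in\mathbb R^r$ satisfy $\|a(x)\|_1\le r$ and $\|b(y)\|_\infty\le\|M\|_1$.*

*Proof.* We may assume that $M$ has rank $r'\ge1$. Auerbach's lemma says that a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Apply it to the column space with the 1-norm. This gives $M(x,y)=\sum_{i\le r'}e_i(x)\beta_i(y)$ with $\|e_i\|_1=1$ and $|\beta_i(y)|\le\|M(\cdot,y)\|_1$. Set $u=\sum_i|e_i|/r'$, $v(y)=\|M(\cdot,y)\|_1/\|M\|_1$, $a_i=e_i/u$ and $b_i=\beta_i/v$, with $0/0=0$. ∎

**Lemma 2.** *If $\beta>0$, $B\ge1$ and $0\le\alpha\le B\beta$, then $\alpha\log(\alpha/\beta)\le|\alpha-\beta|(1+\log B)$.*

*Proof.* This is clear for $\alpha\le\beta$. Otherwise write the prefactor as $(\alpha-\beta)+\beta$ and use $\beta\log(\alpha/\beta)\le\alpha-\beta$. ∎

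### 2. Proof of Theorem 1

We first construct one block. Fix an integer $\kappa\ge12$, a number $N=2^b$, and a multiple $n$ of $3456$ with $C_\kappa\le n\le N/2$. The constant $C_\kappa$ depends only on $\kappa$ and is taken large enough for the estimates below.

Let $z\in\{1,\dots,N\}^n$ be encoded by the $nb$ binary digits of the numbers $z_i-1$. Let $\mathbb E$ denote the uniform average over $z$. Take independent $n\times n$ matrices $J_1,\dots,J_\kappa$ with i.i.d. standard Gaussian entries, and set
$$s(z)=(z^TJ_1z,\dots,z^TJ_\kappa z),\qquad\tau=N^{-\kappa},$$
$$A=|s|^2-2\kappa\tau^2,\qquad\varphi=e^{-|s|^2/(2\tau^2)} .$$

A cut $I$ of the digits gives a decomposition $z=x+y$. Here the integer vectors $x$ and $y$ collect the contributions of the two sides, and the constant is included in $x$. Call $I$ *balanced* if each side has at least $nb/3$ digits.

For a function $\Phi$ of $z$, let $\|\Phi\|_I$ be the supremum of $|\mathbb E[\Phi f(x)g(y)]|$ over complex $f,g$ with $\mathbb E|f|^2,\mathbb E|g|^2\le1$. This is the normalized spectral norm of the unfolding. If $D$ has rank at most $R$ across $I$, its singular value decomposition gives
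$$|\mathbb E[\Phi D]|\le\|\Phi\|_I\sqrt R\,\max|D| .\tag{A1}$$

**Step 1: High frequencies have small norm.** We claim that there is an absolute constant $c_0>0$ such that, for every $t\in\mathbb R^\kappa$ with $|t|\ge N$,
$$\mathbb E_J\max_{I\text{ balanced}}\|e^{i\langle t,s\rangle}\|_I\le2N^{-2c_0n}.\tag{A2}$$

Fix a balanced cut. Each side owns at least $b/6$ digits in at least $n/6$ of the $n$ coordinates. Select $n/12$ such coordinates for the first side and $n/12$ different ones for the second. Split each selection into $288$ groups of equal size. Each group contains at least $L=nb/20736$ digits of its side.

Put $G=\sum_jt_j(J_j+J_j^T)$. Then $\langle t,s\rangle$ is $x^TGy$ plus a function of $x$ and a function of $y$. For a group $U$ of the first side and a group $V$ of the second, let $\beta_{UV}$ be the normalized spectral norm of the matrix with entries $\exp(ix_U^TG_{UV}y_V)$.

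Condition on $x_{U^c}$ and $y_{V^c}$. All other phases can then be absorbed into $f$ and $g$, and the Cauchy–Schwarz inequality gives $\|e^{i\langle t,s\rangle}\|_I\le\beta_{UV}$.

The entries of $G_{UV}$ are independent Gaussians of variance $2|t|^2$. We bound $\beta_{UV}^4$ by the sum of the fourth powers of the normalized singular values. With independent copies $x',y'$, this gives
$$\mathbb E_J\beta_{UV}^4\le\mathbb E\,e^{-|t|^2|x_U-x'_U|^2|y_V-y'_V|^2}\le2\cdot2^{-L}+e^{-N^2}\le3\cdot2^{-L}.$$
By Markov's inequality, $\beta_{UV}>2^{-L/16}$ has probability at most $2^{-L/2}$.

The $288^2$ matrices $G_{UV}$ are independent. Therefore $\|e^{i\langle t,s\rangle}\|_I>2^{-L/16}$ has probability at most $2^{-288^2L/2}=2^{-2nb}$. There are at most $2^{nb}$ cuts, and the norm never exceeds one. The left side of (A2) is thus at most $2^{-L/16}+2^{-nb}$. This proves (A2) with $c_0=1/(32\cdot20736)$.

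**Step 2: Choice of the matrices.** We have $\varphi=\mathbb E_te^{i\langle t,s\rangle}$, where $t$ has independent centered Gaussian entries of variance $\tau^{-2}$. Write $\varphi=\varphi_{\rm lo}+\varphi_{\rm hi}$ according to whether $|t|<N$ or $|t|\ge N$. Then
$$|\varphi_{\rm lo}|\le\Pr(|t|<N)\le(\tau N)^\kappa .$$

Put $\rho=(\tau N^{-3})^\kappa$. For fixed $z$, the entries of $s(z)$ are independent Gaussians of variance $|z|^4\le N^6/4$. Hence
$$\mathbb E_J\varphi=(1+|z|^4/\tau^2)^{-\kappa/2}\ge\rho,\qquad\mathbb E_J[\varphi|s|^2]\le\kappa\tau^2\,\mathbb E_J\varphi .$$
It follows that $\mathbb E_J\mathbb E[-\varphi A]\ge\kappa\tau^2\rho$. Since $-\varphi A\le2\kappa\tau^2$, the event
$$\mathbb E[-\varphi A]\ge\kappa\tau^2\rho/2\tag{A3}$$
has probability at least $\rho/4$.

By (A2) and Markov's inequality,
$$\|\varphi_{\rm hi}\|_I\le N^{-c_0n}\quad\text{for all balanced }I\tag{A4}$$
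fails with probability at most $2N^{-c_0n}$. The probability that some entry of some $J_j$ exceeds $N$ in absolute value is at most $2\kappa n^2e^{-N^2/2}$. For large $C_\kappa$, these two probabilities sum to less than $\rho/4$.

We can therefore fix matrices with entries bounded by $N$ that satisfy (A3) and (A4). For them, $|s_j|\le N^5$ and $|A|\le N^{11}$.

**Step 3: The block and its signed approximation.** Append one binary variable and define
$$\tilde q_0(z,1)=N^{-n}\frac{A(z)}{N^{11}},\qquad\tilde q_0(z,0)=N^{-n}\Big(1-\frac{A(z)}{N^{11}}\Big).$$
Define $\mathbf q_0$ in the same way with $A^+$ in place of $A$. Both tensors sum to one, $\mathbf q_0\ge0$, and $N^{-n}/2\le\|\mathbf q_0\|_2^2\le N^{-n}$.

Each $s_j$ has rank at most $n+2$ across any cut. Thus $A$ and $\tilde{\mathbf q}_0$ have rank at most $\kappa(n+2)^2+2\le2\kappa n^2$ across any cut.

We have $A^-\le2\kappa\tau^2e^\kappa\varphi$, and (A4) gives $\mathbb E\varphi\le2(\tau N)^\kappa$. Therefore
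$$\|\mathbf q_0-\tilde{\mathbf q}_0\|_1=2N^{-11}\mathbb EA^-\le\tfrac12N^{-\kappa^2}.\tag{A5}$$
The entries of this difference are at most $N^{-n}$ in absolute value, so also
$$\|\mathbf q_0-\tilde{\mathbf q}_0\|_2\le N^{-\kappa^2/2}\|\mathbf q_0\|_2.\tag{A6}$$

**Step 4: Nonnegative approximations of the block.** Let $\mathbf w_0\ge0$ have rank at most $N^{c_0n/4}$ across a cut that is balanced on the digits of $z$. Set
$$D(z)=N^{n+11}w_0(z,1)-A(z).$$
Then $D\ge-A$, and $D$ has rank at most $R=N^{c_0n/3}$ across this cut.

Lemma 1 gives $|D(x,y)|\le R\,u(x)v(y)N^n\,\mathbb E|D|$. Delete the rows on which $u$ exceeds $16/\rho$ times its average, and do the same for the columns and $v$. The remaining rectangle $\Omega$ misses at most a fraction $\rho/8$ of the entries. On $\Omega$ we have $|D|\le R(16/\rho)^2\,\mathbb E|D|$, and $D1_\Omega$ still has rank at most $R$.

By (A1) and (A4),
$$\mathbb E[\varphi D1_\Omega]\le\Big((\tau N)^\kappa+N^{-c_0n}R^{3/2}(16/\rho)^2\Big)\mathbb E|D|\le2(\tau N)^\kappa\,\mathbb E|D| .$$
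On the other hand, $D\ge-A$ and (A3) give
$$\mathbb E[\varphi D1_\Omega]\ge\kappa\tau^2\rho/2-2\kappa\tau^2\rho/8=\kappa\tau^2\rho/4 .$$
Thus $\mathbb E|D|\ge(\kappa/8)N^{-6\kappa}\ge N^{-6\kappa}$. Together with (A5), this yields
$$\|\mathbf w_0-\mathbf q_0\|_1\ge N^{-6\kappa-11}-N^{-\kappa^2}\ge4\eta,\qquad\eta:=N^{-7\kappa}.\tag{A7}$$

The bound (A7) holds for every nonnegative multiple of $\mathbf w_0$. It implies
$$\sum\sqrt{q_0w_0}\le e^{-\eta^2}\|\mathbf w_0\|_1^{1/2},\qquad\sum q_0w_0\le e^{-\eta^2}\|\mathbf q_0\|_2\|\mathbf w_0\|_2 .\tag{A8}$$
For the first inequality, normalize $\mathbf w_0$ and use the standard bound $\frac14\|\mathbf w_0-\mathbf q_0\|_1^2\le1-(\sum\sqrt{q_0w_0})^2$. For the second, note that the block has $2N^n$ entries. Hence (A7) gives $\|\lambda\mathbf w_0-\mathbf q_0\|_2^2\ge8\eta^2\|\mathbf q_0\|_2^2$ for all $\lambda\ge0$, and we minimize over $\lambda$.

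**Step 5: Many blocks.** Take $\kappa=\lceil100(K+2)/\delta\rceil$. Let $N$ be the largest power of two not exceeding $d^{\delta/(20\kappa)}$, and let $n$ be the largest multiple of $3456$ with $2\kappa n^2\le r$. If $c$ is small enough, the condition $1/c\le r\le d^c$ ensures
$$C_\kappa\le n\le N/2,\qquad N\ge d^{\delta/(40\kappa)},\qquad N^{c_0n/4}\ge d^{c\sqrt r}.$$

Let $m=\lfloor d/(nb+1)\rfloor\ge d/N^2$. Define $\mathbf q$ and $\tilde{\mathbf q}$ as the tensor products of $m$ consecutive copies of $\mathbf q_0$ and $\tilde{\mathbf q}_0$, respectively, followed by uniform variables. Then $\tilde{\mathbf q}$ has TT rank at most $r$.

By (A5) and (A6), the relative error of each block is at most $d^{-K-2}$ in both norms. The total relative error is at most $(1+d^{-K-2})^m-1\le d^{-K}$. This proves part 1. For the other parts we use
$$m\eta^2\ge dN^{-14\kappa-2}\ge d^{1-\delta}.$$

For part 2, recall that for any set of at least two leaves, a tree of maximum degree three has an edge with at least a third of these leaves on each side. Thus every block has a balanced cut in the given format.

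Let $\mathbf w^{(j)}$ be the sum of $\mathbf w$ over the first $j$ blocks. Summing over a variable or fixing its value does not increase the rank across any cut. Write $x_j$ for the variables of block $j$ and $x_{>j}$ for all later ones. Then (A8) gives, for each $x_{>j}$,
$$\sum_{x_j}\sqrt{q_0(x_j)\,w^{(j-1)}(x_j,x_{>j})}\le e^{-\eta^2}\sqrt{w^{(j)}(x_{>j})}.$$
Apply this for $j=1,\dots,m$, and use the Cauchy–Schwarz inequality on the remaining variables. This proves the overlap bound. Jensen's inequality gives $D_{\rm KL}(\mathbf q\|\mathbf w)\ge-2\log\sum_x\sqrt{q_xw_x}$, which proves the KL bound.

For part 3, start from $\mathbf w^{(0)}=\mathbf w$ and define instead
$$w^{(j)}(x_{>j})=\sum_{x_j}q_0(x_j)\,w^{(j-1)}(x_j,x_{>j}).$$
These tensors are nonnegative. Their TT ranks do not increase, because the contracted variables lie on one side of every later TT cut. By (A8), $\|\mathbf w^{(j)}\|_2\le e^{-\eta^2}\|\mathbf q_0\|_2\|\mathbf w^{(j-1)}\|_2$. Iteration and the Cauchy–Schwarz inequality complete the proof. ∎

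### 3. Proof of Theorem 2

We first treat matrices. Let $u,v$ be strictly positive probability vectors on finite sets $X,Y$. The expectation $\mathbb E$ and the norms $\|\cdot\|_{L^p}$ refer to $u\times v$.

Let $\|M\|_*$ be the sum of the singular values of the matrix with entries $\sqrt{u(x)v(y)}\,M(x,y)$. We use two standard facts:

- If $M(x,y)=\langle\alpha(x),\beta(y)\rangle$, then $\|M\|_*^2\le\mathbb E|\alpha|^2\,\mathbb E|\beta|^2$.
- Every $M$ is within $L^2$ distance $\|M\|_*/\sqrt R$ of a matrix of rank at most $R$.

Let $N$ exceed a large absolute constant, and put
$$k=\log N,\qquad s=16k,\qquad\theta=\frac1{9\sqrt{rs}},\qquad p=1+\theta,$$
$$\Gamma=4N^{5+12/\theta},\qquad\phi(z)=e^{-z^2/(2k)}.$$
Call a matrix $A$ *admissible* if $A(x,y)=\langle a_0(x),b_0(y)\rangle$ with vectors in $\mathbb R^r$, and
$$|a_0(x)|^2\le N,\qquad|b_0(y)|^2\le N,\qquad\mathbb EA^-\le N^{-448}.$$
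Our goal is to approximate $\phi(A)$. The main work is the following dual statement.

**Lemma 3.** *Let $A$ be admissible, and let $\psi$ be a real matrix with $\psi\le\phi(A)^2$ and $\mathbb E\psi\ge1/N$. Then there is a matrix $M\ge0$ with $\mathbb E[\psi M]\ge1$ and $\|Me^{i\xi A}\|_*\le\Gamma$ for all $\xi\in[-1,1]$.*

*Proof.* Put
$$\Psi=\psi-N^{-2}(1+N^{448}A^-).$$
Then $\Psi\le1$ and $\mathbb E\Psi\ge N^{-1}-2N^{-2}>0$, so $\mathbb E|\Psi|\le2$. For $0<\Lambda\le1$,
$$\Psi e^{\Lambda A}\le\psi e^{\Lambda A}\le e^{k/4}\le N.\tag{A9}$$

**Step 1: An extremal reweighting.** A *configuration* consists of a number $\Lambda\in(0,1]$, nonzero functions $f\ge0$ on $X$ and $g\ge0$ on $Y$, and vectors $a(x),b(y)\in\mathbb R^r$ such that
$$\langle a(x),b(y)\rangle=\Lambda A(x,y)\quad\text{whenever }f(x)g(y)>0 .$$
Set $\hat f=fe^{\theta|a|^2}$, $\hat g=ge^{\theta|b|^2}$ and
$$L=\mathbb E[\Psi fge^{\Lambda A}],\qquad D=\Lambda^{-1}\|\hat f\|_{L^p}\|\hat g\|_{L^p}.$$
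We maximize $L/D$.

Take $f=g=1$, $\Lambda=N^{-3}$ and $(a,b)=\sqrt\Lambda\,(a_0,b_0)$. Then $|\Lambda A|\le N^{-2}$, so $L\ge N^{-1}-6N^{-2}$, while $D\le2N^3$. This configuration has $L/D\ge N^{-5}$.

By scaling we may require $\|\hat f\|_{L^p}=\|\hat g\|_{L^p}=1$. Then $L/D=\Lambda L$, and $L\le N$ by (A9). Every such configuration with $L/D\ge N^{-5}$ has $\Lambda\ge N^{-6}$ and $L\ge N^{-5}$.

To see that the maximum is attained, take a normalized maximizing sequence. Pass to a subsequence along which $\hat f,\hat g,\Lambda$ converge and each vector $a(x),b(y)$ either converges or tends to infinity. Then $f$ and $g$ converge, with limit zero wherever the vector diverges. Replace the divergent vectors by zero. The limit is a configuration, its value of $L$ is the limiting value, and its value of $D$ is no larger than the limiting value.

Fix a normalized maximizer and write $Z=\Lambda A$. We will show that $\Lambda=1$.

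**Step 2: The distribution of $Z$.** At a point with $f(x)>0$, stationarity with respect to $f(x)$ gives
$$\mathbb E_y[\Psi ge^Z]=L\,\hat f(x)^\theta e^{\theta|a(x)|^2}.\tag{A10}$$
The left side is at most $N$, so $\hat f^\theta e^{\theta|a|^2}\le N^6$. Hence
$$f\le N^{6/\theta}e^{-|a|^2},\qquad\hat f^p\le N^6f,\tag{A11}$$
and the analogous bounds hold for $g$.

Let $\mathbb E'$, $\operatorname{Var}'$ and $\operatorname{Cov}'$ refer to the product probability measure $\hat f^pu\times\hat g^pv$. From $L>0$, the definition of $\Psi$, (A9) and (A11), we obtain
$$\mathbb E'\big[e^Z(1+N^{448}Z^-)\big]\le N^{14}\,\mathbb E[\psi fge^Z]\le N^{15}.\tag{A12}$$

Consider the cubic
$$P(z)=z(z-s)(z+27s)=z^3+26sz^2-27s^2z .$$
It is nonpositive on $(-\infty,-27s]\cup[0,s]$. For $z>s$ it is at most $28z^3\le28s^3e^{z-s}$. For $-27s<z<0$ it is at most $196s^2z^-\le196s^2e^{27s}e^zz^-$. Since $e^s=N^{16}$, (A12) gives
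$$\mathbb E'P(Z)\le(28s^3+196s^2)/N\le1.\tag{A13}$$

**Step 3: Varying the factorization.** Suppose that $\hat f$ is multiplied by $\exp(th_1+t^2h_2+O(t^3))$. Then $\log\|\hat f\|_{L^p}$ changes by
$$t\,\mathbb E'h_1+t^2\big(\mathbb E'h_2+\tfrac p2\operatorname{Var}'h_1\big)+O(t^3).\tag{A14}$$

Let $H$ be a symmetric $r\times r$ matrix, and let $\chi$ be a function on $X$ with $\mathbb E'\chi=0$. For small $t$, replace
$$a\to e^{tH/2}a,\qquad b\to e^{-tH/2}b,\qquad f\to(1+t\chi)f .$$
This is again a configuration, and (A10) shows that $L$ is unchanged. Thus $\log D$ has a local minimum at $t=0$.

Write $Q_a=a^THa$ and $Q_b=b^THb$. The first-order condition is $\mathbb E'Q_a=\mathbb E'Q_b$. Since $H$ is arbitrary,
$$\mathbb E'[aa^T]=\mathbb E'[bb^T]=:\Sigma .$$
By (A14), the second-order condition is
$$p\operatorname{Var}'(\chi+\theta Q_a)-\operatorname{Var}'\chi+p\theta^2\operatorname{Var}'Q_b+2\theta\operatorname{tr}(\Sigma H^2)\ge0 .$$
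The choice $\chi=-p(Q_a-\mathbb E'Q_a)$ yields
$$\operatorname{Var}'Q_a\le\theta\operatorname{Var}'Q_b+2\operatorname{tr}(\Sigma H^2).$$
The same holds with $a$ and $b$ exchanged. As $\theta\le1/3$,
$$\max\big(\operatorname{Var}'(a^THa),\operatorname{Var}'(b^THb)\big)\le3\operatorname{tr}(\Sigma H^2).\tag{A15}$$

Put $\bar a=\mathbb E'a$ and $\bar b=\mathbb E'b$. Independence of $x$ and $y$ gives
$$\mu:=\mathbb E'Z=\langle\bar a,\bar b\rangle,\qquad\sigma^2:=\mathbb E'Z^2=\operatorname{tr}\Sigma^2 .$$
In particular, $\operatorname{tr}\Sigma\le\sqrt r\,\sigma$. This inequality is the source of the factor $\sqrt r$ in the theorem.

**Step 4: Varying $\Lambda$.** Suppose from now on that $\Lambda<1$. Let $\iota=\pm1$, and let $\omega$ be uniform on $\{\pm1\}^r$. Replace
$$f\to(1+t\langle\omega,a\rangle)f,\qquad g\to(1-\iota t\langle\omega,b\rangle)g,\qquad\Lambda\to(1+\iota t^2)\Lambda,$$
and multiply $a$ and $b$ by $\sqrt{1+\iota t^2}$. The average of the new $L$ over $\omega$ is
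$$\mathbb E\big[\Psi fg(1-\iota t^2Z)e^{(1+\iota t^2)Z}\big]=L+O(t^4).$$
By maximality, the average of the new $D$ is at least $D-O(t^4)$.

According to (A14), the new norm of $\hat f$ is
$$1+t\langle\omega,\bar a\rangle+t^2\big(\iota\theta\operatorname{tr}\Sigma+\tfrac\theta2\operatorname{Var}'\langle\omega,a\rangle\big)+O(t^3).$$
The expansion for $\hat g$ is analogous, with linear term $-\iota t\langle\omega,\bar b\rangle$. Each of the two variances has average at most $\operatorname{tr}\Sigma$. Hence the average of the new $D$ is at most
$$D\Big(1+t^2\big[\theta\operatorname{tr}\Sigma-\iota(\mu+1-2\theta\operatorname{tr}\Sigma)\big]+O(t^3)\Big).$$
The square bracket must be nonnegative for both signs $\iota$. Therefore
$$-1\le\mu\le-1+3\theta\operatorname{tr}\Sigma\le-1+\frac{\sigma}{3\sqrt s}.\tag{A16}$$

**Step 5: The third moment.** By (A12) and Jensen's inequality, $\mathbb E'Z^+\le\log(1+N^{15})$. Since $\mu\ge-1$, we get $\mathbb E'|Z|\le2s$.

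We claim that $|\bar a|^2\le4s$. We may assume $|\bar a|\ge1$. Put $e=\bar a/|\bar a|$ and $\nu=e^T\Sigma e\ge|\bar a|^2$. Then (A15) with $H=ee^T$ gives $\mathbb E'\langle e,b\rangle^4\le\nu^2+3\nu\le4\nu^2$. Hölder's inequality implies $\mathbb E'|\langle e,b\rangle|\ge\sqrt\nu/2$. Thus
$$2s\ge\mathbb E'|Z|\ge\mathbb E'|\langle\bar a,b\rangle|\ge|\bar a|^2/2,$$
which proves the claim. Likewise $|\bar b|^2\le4s$.

Choose coordinates in which $\Sigma$ is diagonal with entries $\lambda_1\ge\dots\ge\lambda_r$. For fixed $l$, let $H_{ij}=\operatorname{Cov}'(a_ia_j,a_l)$ if $i,j\ge l$, and $H_{ij}=0$ otherwise. Then $\operatorname{tr}(\Sigma H^2)\le\lambda_l\|H\|_2^2$, so (A15) gives
$$\|H\|_2^2=\operatorname{Cov}'(a^THa,a_l)\le\sqrt3\,\lambda_l\|H\|_2 .$$
Hence $\|H\|_2^2\le3\lambda_l^2$.

We have $\mathbb E'[a_ia_ja_l]=\operatorname{Cov}'(a_ia_j,a_l)+\Sigma_{ij}\bar a_l$. By symmetry in the three indices,
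$$\|\mathbb E'a^{\otimes3}\|_2^2\le3\sum_l\sum_{i,j\ge l}\big(\mathbb E'[a_ia_ja_l]\big)^2\le6\sigma^2(3+|\bar a|^2)\le25s\sigma^2 .$$
The same bound holds for $b$. By independence and the Cauchy–Schwarz inequality,
$$\mathbb E'Z^3=\langle\mathbb E'a^{\otimes3},\mathbb E'b^{\otimes3}\rangle\ge-25s\sigma^2 .$$
Together with (A16), this gives
$$\mathbb E'P(Z)\ge s\sigma^2-9s^{3/2}\sigma+27s^2=\big(\sqrt s\,\sigma-\tfrac92s\big)^2+\tfrac{27}4s^2>1 .$$
This contradicts (A13). Hence $\Lambda=1$.

**Step 6: Conclusion.** Set $M=N^5fge^A$. Then $\mathbb E[\psi M]\ge N^5L\ge1$.

Since $\Lambda=1$, we have $fgA^j=\langle fa^{\otimes j},gb^{\otimes j}\rangle$. By (A11),
$$\|fgA^j\|_*\le N^{12/\theta}\sup_{t\ge0}t^je^{-2t}\le N^{12/\theta}\,j!\,2^{-j}.$$
Expand $e^{(1+i\xi)A}$ in its power series and use $|1+i\xi|\le\sqrt2$. This gives
$$\|Me^{i\xi A}\|_*\le N^{5+12/\theta}\sum_{j\ge0}2^{-j/2}\le\Gamma .\qquad∎$$

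**Lemma 4.** *If $A$ is admissible, there is a real matrix $B$ with $\|B\|_*\le\Gamma$ and $\|\phi(A)-B\|_{L^2}^2\le6/N$.*

*Proof.* Let $\xi$ be a centered Gaussian of variance $1/k$, and put $\tilde\phi(z)=\mathbb E_\xi[\cos(\xi z)1_{|\xi|\le1}]$. Then $|\phi-\tilde\phi|\le e^{-k/2}=N^{-1/2}$.

The set
$$\mathcal M=\{M\ge0:\|M\tilde\phi(A)\|_*\le\Gamma\}$$
is closed and convex. It contains zero and every matrix supplied by Lemma 3. Let $M_0$ minimize
$$Q(M)=\mathbb E\big[\phi(A)^2(1-M)^2+M^2/N\big]$$
over $\mathcal M$, and set
$$\psi=\phi(A)^2(1-M_0)-M_0/N\le\phi(A)^2 .$$
Optimality gives $\mathbb E[\psi M]\le\mathbb E[\psi M_0]\le1/4$ for all $M\in\mathcal M$. By Lemma 3, this forces $\mathbb E\psi<1/N$.

The choice $M=0$ shows that $\mathbb E[\psi M_0]\ge0$. Using $M_0\le(1+M_0^2)/2$, we find
$$\frac1N>\mathbb E[\psi(1-M_0)]=Q(M_0)-\frac{\mathbb EM_0}N\ge\frac{Q(M_0)}2-\frac1{2N}.$$
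Hence $Q(M_0)\le3/N$. The matrix $B=M_0\tilde\phi(A)$ satisfies $\|\phi(A)-B\|_{L^2}^2\le2Q(M_0)\le6/N$. ∎

**Completion of the proof.** All implied constants below are absolute. Let $T=C_1(rd/\eta)^4$ with a large constant $C_1$, and let $N=T^2$. Choose $K_0$ so large that the hypothesis of the theorem implies $\|\mathbf q-\tilde{\mathbf q}\|_1\le N^{-449}$.

Fix a TT cut. By Lemma 1, the unfolding of $\tilde{\mathbf q}$ equals $u(x)v(y)A(x,y)$, where $A=\langle a,b\rangle$, $|a|\le r$ and $|b|\le2\sqrt r$. Rows with $u=0$ and columns with $v=0$ vanish and can be omitted. We have $A^2\le T$ and
$$\mathbb EA^-=\|\tilde{\mathbf q}^-\|_1\le N^{-449}.$$
For $0<t\le T$, the matrix $t\sqrt k\,A$ is therefore admissible after rescaling its two factors. By Lemma 4, $e^{-t^2A^2/2}$ lies within $L^2$ distance $\sqrt6/T$ of the convex set $\{B:\|B\|_*\le\Gamma\}$.

For a constant $c_1>0$,
$$\sqrt{|z|}=c_1\int_0^\infty\big(1-e^{-t^2z^2/2}\big)\,t^{-3/2}\,dt .$$
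If $z^2\le T$, the ranges $t<1/T$ and $t>T$ contribute $O(T^{-1/2})$. The remaining range has total weight $O(T^{1/2})$. By convexity, $\sqrt{|A|}$ is within $L^2$ distance $O(T^{-1/2})$ of a matrix $B$ with $\|B\|_*=O(T^{1/2}\Gamma)$. It is thus within $O(T^{-1/2})$ of a matrix of rank at most $R=\lceil T^2\Gamma^2\rceil$.

Multiply by $\sqrt{u(x)v(y)}$ and use
$$\big\|\sqrt{\mathbf q}-\sqrt{|\tilde{\mathbf q}|}\big\|_2^2\le\|\mathbf q-\tilde{\mathbf q}\|_1 .$$
This shows that every TT unfolding of $\sqrt{\mathbf q}$ is within Euclidean distance $O(T^{-1/2})$ of a matrix of rank at most $R$.

We now use the TT-SVD bound [1, Theorem 2.2]: if each of the $d-1$ TT unfoldings of a tensor is within Euclidean distance $\gamma$ of rank $R$, then the tensor is within $\sqrt{d-1}\,\gamma$ of a tensor of TT rank at most $R$. After normalization, we obtain a tensor $\mathbf h$ of TT rank at most $R$ with $\|\mathbf h\|_2=1$ and $\|\sqrt{\mathbf q}-\mathbf h\|_2=O(\sqrt{d/T})$.

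Define
$$w_x=\Big(1-\frac1T\Big)h_x^2+\frac{2^{-d}}T .$$
This is a probability tensor of TT rank at most $R^2+1$. It satisfies $\|\mathbf q-\mathbf w\|_1=O(\sqrt{d/T})$ and $q_x\le2^dTw_x$. By Lemma 2,
$$D_{\rm KL}(\mathbf q\|\mathbf w)=O\big(\sqrt{d/T}\,(d+\log T)\big),$$
which is at most $\eta$ if $C_1$ is large enough. Finally,
$$\log R=O(k/\theta)=O\big(\sqrt r\,\log^{3/2}(rd/\eta)\big).\qquad∎$$

### 4. Proof of Corollary 2

For part 1, note that $\|\tilde{\mathbf q}^-\|_1\le\Delta$. Apply Lemma 2 with $\alpha=q_x+\varepsilon_x\le3$ and $\beta=\tilde q_x+\varepsilon_x\ge2^{-d}\Delta$, and sum over $x$.

For part 2, the constant $c$ chosen in the proof of Theorem 1 ensures $\Delta\le1/4$. The set on which $|\tilde q_x-q_x|>\sqrt\Delta\,q_x$ has $\mathbf q$-probability at most $\sqrt\Delta$. If no sample lies in this set, all dynamic shifts vanish and $|\log(\tilde q_x/q_x)|\le2\sqrt\Delta$ at every sample.

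For part 3, the tensor $\mathbf w=\tilde{\mathbf q}+\boldsymbol\varepsilon$ has TT rank at most $d^{c\sqrt r}$ and satisfies $\mathbf w\ge\tilde{\mathbf q}^+$. Thus
$$\sum_x\sqrt{q_xw_x}\ge\sum_x\min(q_x,\tilde q_x^+)\ge1-\Delta\ge\tfrac12 .$$
Since $\|\mathbf w\|_1=1+\|\boldsymbol\varepsilon\|_1$, the claim follows from part 2 of Theorem 1. ∎

## References

[1] I. V. Oseledets, *Tensor-train decomposition*, SIAM J. Sci. Comput. **33**, 2295 (2011).

[2] R. Schill, S. Solbrig, T. Wettig and R. Spang, *Modelling cancer progression using Mutual Hazard Networks*, Bioinformatics **36**, 241 (2020).

[3] S. Pfahler, P. Georg, R. Schill, M. Klever, L. Grasedyck, R. Spang and T. Wettig, *Taming numerical imprecision by adapting the KL divergence to negative probabilities*, arXiv:2312.13021.

[4] J. Ajgl and O. Straka, *Aspects of density approximation by tensor trains*, arXiv:2505.22218.

[5] X. Tang, R. Dwaraknath and L. Ying, *Variational inference and density estimation with non-negative tensor train*, arXiv:2507.21519.

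[6] X. Tang, H. Chen and L. Ying, *Variational inference and density estimation with non-negative tensor of hierarchical Tucker format*, arXiv:2606.23949.

[7] I. Glasser, R. Sweke, N. Pancotti, J. Eisert and J. I. Cirac, *Expressive power of tensor-network factorizations for probabilistic modeling, with applications from hidden Markov models to quantum machine learning*, arXiv:1907.03741.

[8] T. Cui and S. Dolgov, *Deep composition of tensor-trains using squared inverse Rosenblatt transports*, Found. Comput. Math. **22**, 1863 (2022).

[9] S. A. Matveev and I. Tretyak, *Nonnegative tensor train for the multicomponent Smoluchowski equation*, arXiv:2404.10898.

[10] S. Budzinskiy, *Quasioptimal alternating projections and their use in low-rank approximation of matrices and tensors*, arXiv:2308.16097.

[11] G. De las Cuevas, N. Schuch, D. Pérez-García and J. I. Cirac, *Purifications of multipartite states: limitations and constructive methods*, New J. Phys. **15**, 123021 (2013).

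[12] G. Braun, R. Jain, T. Lee and S. Pokutta, *Information-theoretic approximations of the nonnegative rank*, Comput. Complexity **26**, 147 (2017).

[13] A. Chattopadhyay, N. S. Mande and S. Sherif, *The log-approximate-rank conjecture is false*, J. ACM **67** (2020).

[14] A. Barvinok, *Approximations of convex bodies by polytopes and by projections of spectrahedra*, arXiv:1204.0471.

[15] G. De las Cuevas, A. Klingler and T. Netzer, *Approximate tensor decompositions: disappearance of many separations*, arXiv:2004.10219.

[16] A. A. Sherstov, *The pattern matrix method*, SIAM J. Comput. **40**, 1969 (2011).

[17] S. Lovett, *Communication is bounded by root of rank*, J. ACM **63** (2016).

[18] T. Rothvoß, *A direct proof for Lovett's bound on the communication complexity of low rank matrices*, arXiv:1409.6366.

[19] B. Barak, P. K. Kothari and D. Steurer, *Quantum entanglement, sum of squares, and the log rank conjecture*, arXiv:1701.06321.

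[20] R. Eldan, *Thin shell implies spectral gap up to polylog via a stochastic localization scheme*, Geom. Funct. Anal. **23**, 532 (2013).
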